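\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{sassum}[thm]{Standing Assumption}
\newtheorem{prob}[thm]{Problem}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exmp}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\agt}{\mathcal{A}}
\newcommand{\set}{\mathcal{S}}
\newcommand{\game}{\mathcal{G}}
\newcommand{\NE}{\mathrm{NE}}
\newcommand{\ct}{\tilde{c}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Convergence Proof for Distributionally Robust\\
Nash Equilibrium Seeking with Amicable Supergradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
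We revisit the convergence theorem of Mandal and Mart\'inez for ISBRAG, an inertial supergradient dynamics that seeks distributionally robust Nash equilibria (DRoNE) of games with amicable supergradients. We give a short proof from the supergradient inequality and compactness. It rests on one observation: amicability forces each utility to be a function of the agent's own strategy plus a function of the other strategies. Every agent therefore runs a constant-step Frank--Wolfe method on a fixed concave function, and the theorem follows from a scalar linear recursion. The proof gives more than the original statement. The gain in the bound depends on the game alone, and the limiting regret of each agent is at most proportional to its own step size. The same argument applies to the distributed dynamics. An example shows that no such gain need exist if the radius of amicability varies from point to point.
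\end{abstract}

\section{Introduction}\label{sec:intro}

Agents who know a random environment only through samples can protect themselves by maximizing a worst-case expected utility. The resulting games are concave but may be non-smooth, which complicates the analysis of learning dynamics. For such games, Mandal and Mart\'inez~\cite{MM} introduced the Inertial Supported Better Response Ascending superGradient dynamics (ISBRAG). Their main result is the theorem ``Convergence of ISBRAG'' in~\cite[Section~5]{MM}, on which their distributed results are built. It bounds the distance from the iterates to the equilibrium set under a hypothesis called amicability. The purpose of this paper is to prove that theorem directly.

\paragraph*{Literature review}
The proof in~\cite{MM} is the only one we know of. It adapts the gap function that Chen, Kizilkale and Arcak~\cite{CKA} use for monotone variational inequalities, and evaluates it on an enlarged state made of the current strategy, the previous strategy and a supergradient. Three lemmas on this function are combined with an estimate of the inertial cross terms, a comparison result for size functions~\cite{Son}, and the Lyapunov characterization of input-to-state stability (ISS). Existence of an equilibrium comes from Kakutani's theorem.

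We measure progress by the Nash gap instead, which is a familiar Lyapunov function for best response dynamics~\cite{HS,Gho}. The recursion we derive for it is the classical one for the Frank--Wolfe method~\cite{FW,Jag}. In particular, Freund and Grigas~\cite[Sections~3.3 and~5]{FG} treat constant steps and inexact gradients for smooth objectives. That analysis is not available for general concave functions, since the method can fail when gradients are replaced by supergradients~\cite[Example~1]{Nes},~\cite[Section~4]{ZG}.

\paragraph*{Contributions}
We show that amicability supplies what the classical recursion needs. It decouples the agents (Lemma~\ref{lem:decouple}), and it yields a quadratic ascent inequality (Lemma~\ref{lem:ascent}) that applies at all but finitely many iterations. This proves the theorem of~\cite{MM} under its original hypotheses, with a gain that does not depend on the algorithm parameters (Theorem~\ref{thm:main}). The proof needs no enlarged state, fixed point theorem or ISS theory, and it does not invoke any of the results cited above.

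Sections~\ref{sec:prelim} and~\ref{sec:problem} fix the notation and the setting. Section~\ref{sec:ne} contains the two lemmas and Section~\ref{sec:algo} the theorem. Section~\ref{sec:dist} treats the distributed dynamics, Section~\ref{sec:example} gives the example, and Section~\ref{sec:conclude} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm. A function $\gamma:\R_{\ge0}\to\R_{\ge0}$ belongs to $\mathcal{K}$ if it is continuous, strictly increasing and zero at zero, and to $\mathcal{K}_\infty$ if it is also unbounded. A continuous function $\beta(a,t)$ belongs to $\mathcal{KL}$ if it is in $\mathcal{K}$ for each fixed $t$ and decreases to zero in $t$ for each fixed $a$.

\subsection{Convex analysis}
Let $f$ be concave on a convex set $X$. A supergradient $\zeta$ of $f$ at $x\in X$ satisfies
\begin{equation}\label{eq:super}
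f(y)\le f(x)+\zeta^\top(y-x),\qquad\forall y\in X.
\end{equation}
We use no other property, so it does not matter whether supergradients are taken relative to $X$ or to a larger domain. If $\zeta'$ is a supergradient at $y$, adding two copies of~\eqref{eq:super} gives
\begin{equation}\label{eq:mono}
(\zeta-\zeta')^\top(y-x)\ge0.
\end{equation}
Also by~\eqref{eq:super}, $f$ is $B$-Lipschitz if it has a supergradient of norm at most $B$ at every point.

\section{Problem Formulation}\label{sec:problem}

Each agent $i\in\agt=\{1,\dots,n\}$ has a non-empty, convex and compact strategy set $\set_i\subset\R^{n_i}$ of diameter $D_i$. Let $\set=\prod_j\set_j$ and $\set_{-i}=\prod_{j\ne i}\set_j$. In the distributionally robust game $\game$ of~\cite{MM}, agent $i$ maximizes
\[
U_i(s_i,s_{-i})=\inf_{\mathbb{Q}\in\mathcal{Q}_i}\mathbb{E}_{\xi\sim\mathbb{Q}}\big[u_i(s_i,s_{-i};\xi)\big],
\]
where $u_i$ is concave in $s_i$ and $\mathcal{Q}_i$ is a Wasserstein ball built from shared or individual samples. As an infimum of concave functions, $U_i$ is concave in $s_i$. Its particular form plays no further role.

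A profile is an $\eta$-Nash equilibrium if no agent can gain more than $\eta$ by deviating alone. The case $\eta=0$ defines the DRoNE set $\NE(\game)$, and $\omega(s)$ denotes the distance from $s$ to this set. For $x\in\set_i$ and $p\in\set_{-i}$, let $\partial_i(x,p)$ be the set of supergradients of $U_i(\cdot,p)$ at $x$. The hypotheses of the theorem in~\cite{MM} are the following.

\begin{sassum}[Bounded and amicable supergradients]\label{asmp}
For each $i\in\agt$ there are constants $B_i\ge0$, $d_i>0$ and $c_i\in\R$ such that:
\begin{enumerate}
\item $\|\zeta\|\le B_i$ for all $(x,p)\in\set$ and $\zeta\in\partial_i(x,p)$;
\item for all $(x,p),(y,q)\in\set$ at distance at most $d_i$, there exist $\zeta\in\partial_i(x,q)$ and $\zeta'\in\partial_i(y,p)$ with
\begin{equation}\label{eq:amicable}
(\zeta-\zeta')^\top(y-x)\le c_i\|y-x\|^2.
\end{equation}
\end{enumerate}
\end{sassum}

In~\cite{MM}, inequality~\eqref{eq:amicable} is written with a third supergradient, taken at $(x,p)$, which cancels. The definition there introduces $d_i$ and $c_i$ after fixing a point. However, the theorem uses them to choose the parameters once and for all, and its proof applies them at every iterate. They are thus constants of the game, as above. We return to point-dependent radii in Section~\ref{sec:example}.

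\begin{defn}[ISBRAG~\cite{MM}]\label{def:isbrag}
Starting from $s_i(0)=s_i(-1)\in\set_i$, each agent takes $v_i(t)\in\partial_i(s_i(t),s_{-i}(t))$ and sets
\begin{subequations}\label{eq:dyn}
\begin{align}
\phi_i(t)&=\mu_iv_i(t)-\lambda_i^{-1}\big[s_i(t)-s_i(t-1)\big],\\
y_i(t)&\in\argmax_{y\in\set_i}\ \phi_i(t)^\top y,\\
s_i(t+1)&=(1-\alpha_i)s_i(t)+\alpha_iy_i(t).
\end{align}
\end{subequations}
With $d_{\min}=\min_id_i$, the parameters satisfy $\mu_i>0$, $\kappa_i>1$ and
\begin{equation}\label{eq:param}
0<\alpha_i\le\min\Big\{\frac{d_{\min}}{D_i},\frac12\Big\},\qquad
\lambda_i\in
\begin{cases}
\big(\frac{1}{\kappa_i\mu_ic_i},\frac{1}{\mu_ic_i}\big),&\text{if }c_i>0,\\[1ex]
\big(\frac{1}{\kappa_i\mu_i},\infty\big),&\text{otherwise.}
\end{cases}
\end{equation}
\end{defn}

In~\cite{MM}, $v_i(t)$ is selected by a minimum norm rule, whereas we allow any selection. Put $\ct_i=c_i$ if $c_i>0$ and $\ct_i=1$ otherwise. Then~\eqref{eq:amicable} also holds with $\ct_i$, and~\eqref{eq:param} gives $(\lambda_i\mu_i)^{-1}\le\kappa_i\ct_i$. We write $\underline\alpha=\min_i\alpha_i$, $\bar\alpha=\max_i\alpha_i$ and $\bar\mu=\max_i\mu_i$.

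\begin{prob}
Under Standing Assumption~\ref{asmp}, bound $\omega(s(t))$ by a decaying transient and a residual that vanishes as $(\bar\alpha,\bar\mu)\to0$.
\end{prob}

\section{On the Structure of Amicable Games}\label{sec:ne}

For each agent, fix any $p_i^0\in\set_{-i}$ and let $f_i=U_i(\cdot,p_i^0)$ on $\set_i$. Standing Assumption~\ref{asmp} provides a supergradient of norm at most $B_i$ at every point, so $f_i$ is $B_i$-Lipschitz. We first show that the other agents can only shift this function by a constant.

\begin{lem}[Amicability decouples the agents]\label{lem:decouple}
For all $i\in\agt$ and $p\in\set_{-i}$, the function $U_i(\cdot,p)-f_i$ is constant on $\set_i$.
\end{lem}

\begin{proof}
Let $p,q\in\set_{-i}$ satisfy $\|p-q\|\le d_i/2$, and put $g=U_i(\cdot,q)-U_i(\cdot,p)$. For $x,y\in\set_i$ with $\|y-x\|\le d_i/2$, inequalities~\eqref{eq:super} and~\eqref{eq:amicable} give
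\begin{align}
g(y)-g(x)&=\big[U_i(y,q)-U_i(x,q)\big]+\big[U_i(x,p)-U_i(y,p)\big]\notag\\
&\le(\zeta-\zeta')^\top(y-x)\le\ct_i\|y-x\|^2.\label{eq:four}
\end{align}
For arbitrary $x,y\in\set_i$, cut the segment $[x,y]$ into $k$ equal pieces, with $k$ large, and add~\eqref{eq:four} over the pieces. This gives $g(y)-g(x)\le\ct_i\|y-x\|^2/k$. Letting $k\to\infty$ and exchanging $x$ and $y$, we see that $g$ is constant. Finally, $\set_{-i}$ is convex, so any of its points is reached from $p_i^0$ in finitely many steps of length at most $d_i/2$.
\end{proof}

Estimate~\eqref{eq:four} also occurs in the proof in~\cite{MM}, for consecutive iterates. The new step is the subdivision.

By the lemma, every element of $\partial_i(x,p)$ is a supergradient of $f_i$ at $x$, whatever $p$ is. Moreover, the most that agent $i$ can gain by deviating from $x$ is its \emph{regret}
\[
r_i(x)=\max_{\set_i}f_i-f_i(x)\in[0,B_iD_i].
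\]
Hence the Nash gap $W(s)=\max_ir_i(s_i)$ is the least $\eta$ for which $s$ is an $\eta$-Nash equilibrium, and
\begin{equation}\label{eq:ne}
\NE(\game)=\{s\in\set\mid W(s)=0\}=\prod_{i\in\agt}\argmax_{\set_i}f_i\ne\emptyset.
\end{equation}

Next, we show that $f_i$ behaves like a smooth function along any step that can be extended slightly backwards.

\begin{lem}[Ascent inequality]\label{lem:ascent}
Let $x,x+h\in\set_i$ with $\|h\|\le d_i$, and suppose that $x-\eps h\in\set_i$ for some $\eps>0$. Then every supergradient $v$ of $f_i$ at $x$ satisfies
\[
f_i(x+h)-f_i(x)\ge v^\top h-\ct_i\|h\|^2.
\]
\end{lem}

\begin{proof}
For all small $\eps>0$, both $z=x-\eps h$ and $z+h$ lie in $\set_i$. Apply~\eqref{eq:amicable} with $p=q=p_i^0$ to obtain supergradients $\zeta$ at $z$ and $\zeta'$ at $z+h$. Using~\eqref{eq:super}, \eqref{eq:amicable} and~\eqref{eq:mono} in this order,
\[
f_i(z+h)-f_i(z)\ge\zeta'^\top h\ge\zeta^\top h-\ct_i\|h\|^2\ge v^\top h-\ct_i\|h\|^2.
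\]
Now let $\eps\to0$.
\end{proof}

\section{Convergence of the Centralized Dynamics}\label{sec:algo}

Define
\[
K=\max_{i\in\agt}\,(2B_i+\kappa_i\ct_iD_i)D_i,\qquad\rho_1(a,b)=a-a^2+b.
\]
The constant $K$ depends only on $\{D_i,B_i,c_i,\kappa_i\}_{i\in\agt}$. The function $\rho_1$ is the one used in~\cite{MM}. On $[0,\frac12]\times\R_{\ge0}$ it is continuous, strictly increasing in each argument, zero at the origin, and at least $a/2$. The bound~\eqref{eq:main} below is therefore the conclusion of the theorem in~\cite{MM}.

\begin{thm}[Convergence of ISBRAG]\label{thm:main}
Let Standing Assumption~\ref{asmp} hold. Then every trajectory of the dynamics in Definition~\ref{def:isbrag} satisfies, for all $t\ge0$ and $i\in\agt$,
\begin{equation}\label{eq:regret}
r_i(s_i(t))\le(1-\alpha_i)^t\,r_i(s_i(0))+2n_iK\alpha_i.
\end{equation}
Consequently,
\begin{equation}\label{eq:main}
\omega(s(t))\le\max\Big\{\beta_1\big(\omega(s(0)),t\big),\ \gamma_1\big(K\rho_1(\bar\alpha,\bar\mu)\big)\Big\},
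\end{equation}
where $\gamma_1\in\mathcal{K}_\infty$ depends only on the game, and $\beta_1\in\mathcal{KL}$ only on the game and $\underline\alpha$.
\end{thm}

\begin{proof}
Fix $i$ and drop it from the constants. Write $x_t=s_i(t)$, $y_t=y_i(t)$, $v_t=v_i(t)$, $e_t=r_i(x_t)$ and $h_t=x_{t+1}-x_t$. Thus $h_{-1}=0$, and $h_t=\alpha(y_t-x_t)$ for $t\ge0$. In particular, $\|h_t\|\le\alpha D\le d$.

\emph{Step 1: One iteration.}
Let $x^\star$ maximize $f_i$. By the choice of $y_t$, we have $\phi_i(t)^\top(y_t-x^\star)\ge0$, so that
\[
v_t^\top(y_t-x^\star)\ge(\lambda\mu)^{-1}h_{t-1}^\top(y_t-x^\star)\ge-\alpha\kappa\ct D^2.
\]
By Lemma~\ref{lem:decouple}, $v_t$ is a supergradient of $f_i$ at $x_t$, so $v_t^\top(x^\star-x_t)\ge e_t$. Adding these inequalities and multiplying by $\alpha$ gives $v_t^\top h_t\ge\alpha e_t-\alpha^2\kappa\ct D^2$.

Let $L_t=\{h\mid x_t\pm\eps h\in\set_i\text{ for some }\eps>0\}$. This is a linear subspace of $\R^{n_i}$, because $\set_i$ is convex. If $h_t\in L_t$, then Lemma~\ref{lem:ascent} applies and yields
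\begin{equation}\label{eq:good}
e_{t+1}\le(1-\alpha)e_t+\alpha^2(1+\kappa)\ct D^2.
\end{equation}
If $h_t\notin L_t$, then the Lipschitz bound and $e_t\le BD$ still yield
\begin{equation}\label{eq:bad}
e_{t+1}\le e_t+\alpha BD\le(1-\alpha)e_t+2\alpha BD.
\end{equation}

\emph{Step 2: The second case occurs at most $n_i$ times.}
The identity
\[
x_{t+1}\pm(1-\alpha)\eps h=(1-\alpha)(x_t\pm\eps h)+\alpha y_t
\]
shows that $L_t\subseteq L_{t+1}$. Also $h_t\in L_{t+1}$, since $x_{t+1}\pm h_t\in[x_t,y_t]$ for $\alpha\le\frac12$. So the dimension of $L_t$ increases whenever $h_t\notin L_t$, which can happen at most $n_i$ times. Iterating~\eqref{eq:good} and~\eqref{eq:bad}, and using $\sum_{k\ge0}(1-\alpha)^k=1/\alpha$, we obtain
\[
e_t\le(1-\alpha)^te_0+\alpha(1+\kappa)\ct D^2+2n_i\alpha BD.
\]
As $\kappa>1$, this implies~\eqref{eq:regret}.

\emph{Step 3: From regret to distance.}
We make the standard comparison of $W$ with $\omega$ (cf.~\cite{Son}) explicit. For $a\ge0$, set
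\[
\sigma(a)=\frac{a}{1+a}\,\min_{s\in\set}\Big[W(s)+\max\{a-\omega(s),0\}\Big].
\]
The minimum is $1$-Lipschitz, non-decreasing and unbounded in $a$. It is positive for $a>0$, by compactness and~\eqref{eq:ne}. Hence $\sigma\in\mathcal{K}_\infty$, and $\sigma(\omega(s))\le W(s)$ by construction. On the other hand, the Lipschitz bounds give $W\le\bar B\omega$ with $\bar B=1+\max_iB_i$. With $\bar n=\max_in_i$, it follows from~\eqref{eq:regret} that
\[
\sigma\big(\omega(s(t))\big)\le\bar B(1-\underline\alpha)^t\omega(s(0))+4\bar nK\rho_1(\bar\alpha,\bar\mu).
\]
A sum of two terms is at most twice the larger one. Thus~\eqref{eq:main} holds with
\[
\beta_1(a,t)=\sigma^{-1}\big(2\bar B(1-\underline\alpha)^ta\big),\qquad\gamma_1(a)=\sigma^{-1}(8\bar na).\qedhere
\]
\end{proof}

\begin{rem}[On the order of the quantifiers]\label{rem:quant}
The statement in~\cite{MM} lets $\gamma_1$ be chosen after the parameters. Taken literally, it then holds for every sequence in $\set$ as soon as an equilibrium exists: take $K=1$ and $\gamma_1(a)=(1+\operatorname{diam}\set)\,a/\rho_1(\bar\alpha,\bar\mu)$. The intended meaning, explained in the remark that follows the theorem in~\cite{MM}, is that small parameters give a small residual. This requires control of the dependence of $\gamma_1$ on the parameters. The residual given in that remark is expressed through $\rho_1(\bar\alpha,\bar\mu)/\underline\alpha$, a ratio that never falls below $\frac12$. In Theorem~\ref{thm:main}, $\gamma_1$ is fixed by the game. For fixed $\{\kappa_i\}_{i\in\agt}$, the residual therefore tends to zero with $(\bar\alpha,\bar\mu)$, however unequal the step sizes are.
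\end{rem}

\begin{rem}[On the scope of amicability]
Lemma~\ref{lem:decouple} is a consequence of the hypotheses of~\cite{MM}, and it shows that they are restrictive: every agent in an amicable game has a dominant strategy. The two games simulated in~\cite[Section~8]{MM} have utilities $-|s_i-i/4|\prod_{j\ne i}s_j$ and $\prod_js_j$. Neither satisfies the conclusion of the lemma, so neither is covered by the original theorem or by Theorem~\ref{thm:main}.
\end{rem}

\section{Convergence of the Distributed Dynamics}\label{sec:dist}

The distributed dynamics d-ISBRAG~\cite[Section~6]{MM} is~\eqref{eq:dyn} with $v_i(t)\in\partial_i(s_i(t),\hat s_{-i}(t))$, where the estimate $\hat s_{-i}(t)$ comes from a consensus routine. Since the utilities are defined on $\set$, this update presupposes that $\hat s_{-i}(t)\in\set_{-i}$, which can be enforced by projection.

\begin{cor}[Convergence of d-ISBRAG]\label{cor:dist}
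The conclusions of Theorem~\ref{thm:main} hold for d-ISBRAG, with the same $K$, $\beta_1$ and $\gamma_1$, for arbitrary estimates $\hat s_{-i}(t)\in\set_{-i}$.
\end{cor}

\begin{proof}
By Lemma~\ref{lem:decouple}, $v_i(t)$ is still a supergradient of $f_i$ at $s_i(t)$. The proof of Theorem~\ref{thm:main} uses nothing else about it.
\end{proof}

The distributed bound in~\cite{MM} has the form~\eqref{eq:main}, with a constant at least as large as our $K$ and an additional non-negative term inside the gain. It thus follows from Corollary~\ref{cor:dist}. The corollary also applies to the shared-sample algorithm of~\cite[Section~7]{MM} whenever its inner optimization routine returns a supergradient. We do not re-examine that routine here.

\section{When the Radius is not Uniform}\label{sec:example}

Suppose that $d_i$ were allowed to depend on the point. Then~\eqref{eq:param} would no longer specify a range of step sizes, although the literal bound of Remark~\ref{rem:quant} would remain true. The next example, in the spirit of~\cite{Nes,ZG}, shows that a vanishing residual could not be guaranteed.

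\begin{exmp}[No convergence with point-dependent radii]
Consider one agent whose strategy set is the triangle with vertices $(\pm1,0)$ and $(0,1)$. Let its utility be $U(a,b)=b-3|a|$, independently of $\xi$, with supergradients taken on $\R^2$. These have norm at most $\sqrt{10}$, and the only equilibrium is $(0,1)$. Each point shares a supergradient with every sufficiently close point, so~\eqref{eq:amicable} holds with $c=0$ and a point-dependent radius.

Take $\kappa=2$, any $\mu>0$, $\lambda=1/\mu$ and any rational $\alpha\in(0,\frac12]$. Start at $(a_0,0)$ with $a_0$ irrational. Suppose that the iterates up to time $t$ have the form $(a_k,0)$ with $a_k$ irrational. Then
\[
\phi(t)/\mu=\big(-3\sgn a_t-(a_t-a_{t-1}),\ 1\big),\qquad|a_t-a_{t-1}|\le2\alpha\le1.
\]
The first component has modulus at least $2$, so $y(t)=(-\sgn a_t,0)$. Hence $s(t+1)=(a_{t+1},0)$, where $a_{t+1}=(1-\alpha)a_t-\alpha\sgn a_t$ is again irrational. By induction, $\omega(s(t))\ge1$ for all $t$, however small $\alpha$ and $\mu$ are.
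\end{exmp}

\section{Conclusion}\label{sec:conclude}

In a game with amicable supergradients, ISBRAG amounts to one Frank--Wolfe iteration per agent, with the inertial term acting as a gradient error of the order of the step size. This gives a short proof of the convergence theorem of~\cite{MM}, with an explicit regret bound and a gain that depends only on the game. The same observation shows that guarantees for games with real strategic interaction will require a hypothesis other than amicability.

\begin{thebibliography}{10}

\bibitem{MM}
N.~Mandal and S.~Mart\'inez.
Distributionally robust Nash equilibrium seeking with partial observations and distributed communication.
arXiv:2605.15534, 2026.

\bibitem{CKA}
Y.-W.~Chen, C.~Kizilkale, and M.~Arcak.
Solving monotone variational inequalities with best response dynamics.
arXiv:2409.09961, 2024.

\bibitem{Son}
E.~D.~Sontag.
Remarks on input to state stability of perturbed gradient flows, motivated by model-free feedback control learning.
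\emph{Systems \& Control Letters}, 161:105138, 2022.

\bibitem{HS}
J.~Hofbauer and S.~Sorin.
Best response dynamics for continuous zero-sum games.
\emph{Discrete and Continuous Dynamical Systems, Series B}, 6(1):215--224, 2006.

\bibitem{Gho}
A.~Ghosh.
Continuous best-response dynamics in concave games.
arXiv:2612.39751, 2026.

\bibitem{FW}
M.~Frank and P.~Wolfe.
An algorithm for quadratic programming.
\emph{Naval Research Logistics Quarterly}, 3:95--110, 1956.

\bibitem{Jag}
M.~Jaggi.
Revisiting Frank--Wolfe: Projection-free sparse convex optimization.
In \emph{International Conference on Machine Learning}, pages 427--435, 2013.

\bibitem{FG}
R.~M.~Freund and P.~Grigas.
New analysis and results for the Frank--Wolfe method.
\emph{Mathematical Programming}, 155:199--230, 2016. arXiv:1307.0873.

\bibitem{Nes}
Yu.~Nesterov.
Complexity bounds for primal-dual methods minimizing the model of objective function.
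\emph{Mathematical Programming}, 171:311--330, 2018.

\bibitem{ZG}
H.~Zhao and G.~Gordon.
Frank--Wolfe optimization for symmetric-NMF under simplicial constraint.
arXiv:1706.06348, 2017.

\end{thebibliography}

\end{document}
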